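# The Price of Sharing a Fold: Copy–Error Tradeoffs for Quantized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error of a quantized product $AB$, with contraction dimension $K$, depends on the number of transformed copies of $B$. Each row of $A$ may choose among $g$ positive diagonal gauges, or *folds*, and each fold costs one copy. Let $\mathcal E_g$ be the smallest expected squared error under subtractive dither, including the bilinear term.

We prove three laws. First, for fixed $g$ and a common variance coefficient $c$, the largest possible gain from copy $g+1$ has order $\min(K,1/c)^{1/(2g)}$. It is at most two when only $A$ is quantized. Second, the worst-case ratio $\mathcal E_g/\mathcal E_\infty$ has order $1+K/\ln(g+1)$. At fixed precision it is $(1+o(1))K/\ln g$ when $1\ll\ln g\ll K$, and folds sampled without seeing $A$ attain this value. Third, every product obeys the *area law*

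$$\sum_{g\ge1}\frac{\mathcal E_g-\mathcal E_\infty}{g}=O(K)\,\mathcal E_\infty .$$

These laws characterize all copy–error curves up to constant factors beyond the first $\lceil\log_2 2K\rceil$ copies. The area law follows from a covering theorem for convex corners that improves on the known volume bound across scales.

**Table 1: Core notation.**

| Symbol | Description |
|---|---|
| $A\in\mathbb R^{m\times K}$, $B\in\mathbb R^{K\times n}$; $a$ | Factors; a row of $A$ |
| $c_A,c_B$ | Variance coefficients of the two quantizers |
| $w,x$ | Folds, written as positive weight vectors |
| $R_a,R_B$; $W_a,W_B$ | Squared ranges; energies after folding |
| $e_a(w)$, $e_a^\star$ | Error of one row; its infimum over folds |
| $\mathcal E_g$, $\mathcal E_\infty$ | Best error with $g$ folds; with one fold per row |
| $\bar{\mathcal E}_g$ | Expected error with $g$ sampled folds |

## 1 Introduction

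Consider a product $AB$ whose factors are both stored in low precision. Replacing them by $AT$ and $T^{-1}B$ changes the quantization error but not the product. Sao et al. (2026a) call $T$ a *contraction gauge*, and a *fold* when it is positive and diagonal. Different rows of $A$ prefer different folds, but each distinct fold needs its own quantized copy of $B$.

That work treats the two ends of this tradeoff. One shared fold is found by a geometric program, and one fold per row gives a benchmark. Between them it offers a clustering rule whose guarantee depends on the dynamic range of the data. We ask the question in between: **how much accuracy can another copy buy, and which copy–error curves can occur?**

> **Copy–error laws.**
>
> | Question | Answer |
> |---|---|
> | How much can copy $g+1$ gain, for fixed $g$? | A factor $\Theta(\min(K,1/c)^{1/(2g)})$ (Theorem 4.1) |
> | How far can $g$ copies be from row-local folds? | A factor $\Theta(1+K/\ln(g+1))$ (Section 6) |
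> | How long can the error stay high? | The area against $\ln g$ is $O(K)$ (Theorem 6.2) |
> | Are there other constraints? | None up to constants, for $g\ge\log_2 2K$ (Theorem 7.1) |

**The first copies.** If only $A$ is quantized, adding two folds merges them at a loss of at most two. If both factors are quantized, the two error terms call for different mixing weights. A second copy can then gain a factor of order $\sqrt K$ at high precision. One scalar, the coherence of the folded $B$, tells us which folds can be merged cheaply.

**Many copies.** Choosing folds is a covering problem in the coordinatewise order. Random covering gives the worst-case price of sharing, and a matching construction gives its leading constant.

**All copy counts at once.** A product can be nearly worst-case at any one copy count, but not at all of them. We prove this by drawing folds from a linear program with random bids and bounding its dual prices across scales.

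**Scope.** We treat folds on row domains, per-vector scales, and the exact dither objective, and we charge one copy per fold. We report no experiments and make no claim about deterministic rounding. Appendix A contains all proofs.

## 2 Related Work

**Folds and transform reuse.** SmoothQuant applies one fold to all tokens (Xiao et al., 2023). MASQuant uses separate folds for different modalities (Hu et al., 2026). Sao et al. (2026a) introduce the copy count and bound the regularized within-block spread by $e^{8R^\star}$, where $R^\star$ is the optimal $g$-center radius of the log-magnitude profiles. This radius is not bounded in terms of $K$ and $g$. For one dense gauge, Sao et al. (2026b) determine the optimal leading error within a logarithmic factor, and Chen et al. (2025) give near-optimal block transforms. To our knowledge, no earlier work determines the dependence on the number of copies.

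**Ratio covers.** Covering a set by points that dominate it up to a factor $\lambda$ is the approximate Pareto problem of Papadimitriou and Yannakakis (2000). Tang (2022) studies the related divergence covers of the simplex. The closest result is due to Compton et al. (2026). They show that a uniform point of a convex body in $\mathbb R_+^K$ dominates any given point, up to $\lambda$, with probability at least $(1-1/\lambda)^K$. Blum and Kalai (1999) use the same argument on the simplex. Theorem 6.1(a) applies this known bound. It cannot yield the area law, for which we need the new measure of Theorem 5.1.

**Borrowed tools.** Theorem 5.1 has the form of a majorizing-measure bound (Talagrand, 1987), although its proof does not use that theory. Optimizing against random data recalls perturbed-leader methods (Kalai and Vempala, 2005; Haghtalab et al., 2022). The atom-plus-exponential law in Theorem 6.1(b) is the optimal input for the exponential-noise channel (Anantharam and Verdú, 1996). Theorem 7.1 uses the standard discretization of quasi-concave functions (Brudnyi and Krugljak, 1991).

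## 3 The Copy–Error Model

### 3.1 Notation and noise model

Each row of $AT$ and each column of $T^{-1}B$ has its own range, which is its largest absolute entry. Quantization errors are independent and centered. Their variance is $c_A$ or $c_B$ times the squared range. This model is exact for non-overloading subtractive dither, with $c=1/[12(2^{b-1}-1)^2]$ at $b$ bits. We take $c_A>0$ and allow $c_B=0$, which leaves $B$ unquantized.

We assume that neither factor has a zero row; a zero row of $B$ can be deleted with the matching column of $A$. After a preliminary fold, **every row of $B$ has unit Euclidean norm**. Write a fold as $T=\operatorname{diag}(w)^{-1/2}$ with $w>0$, and set

$$
R_a(w)=\max_k\frac{a_k^2}{w_k},\quad W_a(w)=\sum_k\frac{a_k^2}{w_k},\quad
R_B(w)=\sum_j\max_kB_{kj}^2w_k,\quad W_B(w)=\sum_kw_k .
$$

By the product-error identity (Sao et al., 2026a; in this form, 2026b, Lemma 3.2), the expected squared error of the output row $aB$ is

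$$
e_a(w)=c_AR_a(w)W_B(w)+c_BW_a(w)R_B(w)+Kc_Ac_BR_a(w)R_B(w). \tag{1}
$$

It is unchanged when $w$ is multiplied by a positive scalar. With $e_a^\star=\inf_we_a(w)$, define

$$
\mathcal E_g=\inf_{w^1,\dots,w^g}\sum_{i=1}^m\min_{r\le g}e_{a_i}(w^r),\qquad
\mathcal E_\infty=\sum_{i=1}^me^\star_{a_i}.
$$

Thus $\mathcal E_g$ optimizes both the partition and the folds. For $c_B=0$, the quantity $\mathcal E_\infty$ is the row-local benchmark of Sao et al. (2026a). We call $g\mapsto\mathcal E_g/\mathcal E_\infty$ the *copy–error curve*.

### 3.2 Domination

Vector inequalities are coordinatewise. The functions $R_B$ and $W_B$ are monotone, subadditive, and positively homogeneous. The normalization of $B$ gives

$$
\|w\|_\infty\le R_B(w)\le W_B(w)\le K\|w\|_\infty. \tag{2}
$$

**Lemma 3.1 (Domination).**

*(a) If $x\le\lambda w$, $R_B(w)\le\sigma R_B(x)$, and $W_B(w)\le\sigma W_B(x)$, then $e_a(w)\le\lambda\sigma\,e_a(x)$ for every row $a$.*

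*(b) Every row satisfies $e_a(\mathbf 1)\le Ke_a^\star$.*

*(c) If $c_B=0$ or $B=I_K$, then $\mathcal E_g\le\lceil g'/g\rceil\,\mathcal E_{g'}$ for all $g,g'$.*

## 4 Merging Folds

### 4.1 A second copy can gain far more than two

Lemma 3.1(c) suggests that doubling the copies can at best halve the error. This fails when both factors are quantized.

> **Two-row counterexample.** Let $K=4097$ and quantize both factors to 8 bits. Give $A$ the rows $(1,0,\dots,0)$ and $(0,1,\dots,1)/64$. Give $B$ the columns $(1,0,\dots,0)^\top$ and $(0,1,\dots,1)^\top$.
>
> Folds concentrated on each row's support show that $\mathcal E_2<4.03c$. For a shared fold, set $w_1=1$ and let $y$ be the mean of the other weights. The error is at least
> $$c\Big[4+4097y+\frac{4097}{4096\,y}\Big]\ge132c .$$
> The second copy therefore lowers the error by a factor greater than $32$.

### 4.2 Sorting by coherence

The two rows in the example prefer folds with very different values of $W_B/R_B$. This ratio equals $K/\eta_B$, where $\eta_B$ is the coherence factor of the folded $B$ in the sense of Sao et al. (2026a). Sorting folds by this ratio and merging neighbors attains the best possible worst-case order for every fixed $g$.

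**Theorem 4.1 (Merging law).** *Let $1\le g<g'$, suppose that $t=\lceil g'/g\rceil\le K$, and set*

$$\kappa=\frac{K/t+Kc_B}{1+Kc_B}.$$

*(a) From $B$ and any $g'$ folds, one can compute $g$ folds in $O(g'Kn+g'\log g')$ operations so that no row's error grows by more than a factor $4t\kappa^{1/(2g)}$. Hence*

$$\mathcal E_g\le4t\,\kappa^{1/(2g)}\,\mathcal E_{g'}.$$

*(b) If $c_A=c_B$, some product with at most $g'$ rows satisfies*

$$\mathcal E_g\ge\frac{t\,\kappa^{1/(2g)}}{210\,g}\,\mathcal E_{g'}.$$

For $g'=g+1$ and equal bit widths, $\kappa$ has order $\min(K,1/c)$. At high precision, the second, third, and fourth copies can therefore gain factors of order $K^{1/2}$, $K^{1/4}$, and $K^{1/6}$. At coarse precision, the bilinear term limits these gains.

## 5 Covering Convex Corners

A *convex corner* is a compact convex set $P\subset\mathbb R_+^K$ with nonempty interior such that $0\le y\le x\in P$ implies $y\in P$. The folds with bounded $R_B$ and $W_B$ fill such a set. By Lemma 3.1(a), we want a random $w\in P$ that is likely to dominate $x/\lambda$ for any given $x\in P$.

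The set $x/\lambda+(1-1/\lambda)P$ lies in $P$, and all its points dominate $x/\lambda$. A uniform $w$ therefore satisfies the known bound

$$
-\ln\Pr(\lambda w\ge x)\le K\ln\frac{\lambda}{\lambda-1},\qquad\lambda>1. \tag{3}
$$

Equality holds on the outer face of the simplex. The right side behaves like $K/\lambda$, so its integral diverges. A different measure makes the integral finite.

**Theorem 5.1 (Integrated covering bound).** *Every convex corner $P\subset\mathbb R^K_+$ carries a probability measure $\mu_P$, concentrated on positive vectors, such that for every $x\in P$,*

$$
\int_{16}^\infty L_{P,x}(\lambda)\,d\lambda\le55K,\qquad\text{where }L_{P,x}(\lambda)=-\ln\mu_P\{w:\lambda w\ge x\}.
$$

To construct $\mu_P$, rescale the coordinates so that $\mathbf 1$ maximizes $\sum_k\ln u_k$ over $u\in P$. Then run the following auction, with all random choices independent.

1. Each coordinate receives $j\ge0$ bids with probability $2^{-j-1}$.
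2. Each bid has a size $z\in\{1,2,\dots\}$, drawn with probability $4/[z(z+1)(z+2)]$, and an exponential unit price of mean one.
3. Fill the bids fractionally to maximize revenue, subject to the vector $u$ of allocated totals lying in $P$. Break ties lexicographically.
4. Return $w=(\mathbf 1+u)/2$.

To dominate $x/\lambda$, it suffices that each large coordinate of $x$ receive one extra bid at a high enough price. The required prices are marginal costs of a convex function, and they telescope over dyadic values of $\lambda$.

## 6 Sampling Folds without Calibration Data

For $\rho\ge1$, let $P_\rho=\{w\ge0:R_B(w)\le1,\ W_B(w)\le\rho\}$. By (2), $P_K=\{w\ge0:R_B(w)\le1\}$. We sample a fold as follows.

1. Draw $\rho\ge1$ with density $\rho^{-2}$.
2. By a fair coin, choose the corner $P_\rho$ or $P_K$.
3. By another fair coin, draw $w$ either uniformly from that corner or from its auction measure.
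4. If step 2 chose $P_K$, truncate each coordinate of $w$ at $\rho/K$.

The output lies in $P_\rho$, and its law depends only on $B$. Take the fold $\mathbf 1$ together with $g-1$ independent samples, and let each row choose the best of them. Write $\bar{\mathcal E}_g\ge\mathcal E_g$ for the expected total error.

### 6.1 The worst-case price of sharing

**Theorem 6.1 (Sharp price).** *Let $\Phi=(1-g^{-1/K})^{-1}$ and let $g\to\infty$, with $K,c_A,c_B$ allowed to depend on $g$.*

*(a) Every product satisfies $\bar{\mathcal E}_g\le\big(1+O(\tfrac{\ln\ln g}{\ln g})\big)\Phi\,\mathcal E_\infty$, with a universal implied constant.*

*(b) If $c_B=0$ or $\ln g=o(c_AK)$, some product satisfies $\mathcal E_g\ge(1-o(1))\Phi\,\mathcal E_\infty$.*

When $\ln g=o(K)$, we have $\Phi\sim K/\ln g$. In the regimes of part (b), even optimal clustering with full knowledge of $A$ cannot improve the leading worst-case constant of these sampled folds.

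### 6.2 The area law

**Theorem 6.2 (Area law).** *There is a universal constant $C$ such that every product satisfies*

$$
\sum_{g\ge1}\frac{\mathcal E_g-\mathcal E_\infty}{g}\le\sum_{g\ge1}\frac{\bar{\mathcal E}_g-\mathcal E_\infty}{g}\le CK\,\mathcal E_\infty .
$$

The envelope $\Phi-1$ has area of order $K\ln K$, so no single product follows it. For example, among the copy counts $g=2^{2^j}$, only $O(1/\theta)$ can satisfy $\mathcal E_g/\mathcal E_\infty-1\ge\theta K/\ln g$.

**Corollary 6.3 (Order of the price).** *For all $K,g,c_A,c_B$, the supremum of $\mathcal E_g/\mathcal E_\infty$ over products is within universal constant factors of $1+K/\ln(g+1)$.*

## 7 Which Curves Occur

Theorem 4.1 limits how fast a curve can fall, and Theorem 6.2 limits how long it can stay high. For $Q\ge1$, call a nonincreasing function $\phi:\mathbb N\to[1,\infty)$ *$Q$-admissible* if

$$
g\,\phi(g)\le Q\,g'\phi(g')\quad\text{for all }g\le g',\qquad\text{and}\qquad\sum_{g\ge1}\frac{\phi(g)-1}{g}\le QK. \tag{4}
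$$

**Theorem 7.1 (Characterization of copy–error curves).** *Fix $K,c_A,c_B$, and let $g_0=\lceil\log_2 2K\rceil$.*

*(a) For a universal $Q$ and every product, $g\mapsto\mathcal E_{\max(g,g_0)}/\mathcal E_\infty$ is $Q$-admissible. If $c_B=0$ or $B=I_K$, one may take $g_0=1$.*

*(b) For every $Q$ and every $Q$-admissible $\phi$, some product with $B=I_K$ satisfies*

$$C_Q^{-1}\phi(g)\le\mathcal E_g/\mathcal E_\infty\le C_Q\,\phi(g)\qquad\text{for all }g,$$

*where $C_Q$ depends only on $Q$.*

In particular, a curve can remain within a constant factor over a long range of copy counts and then fall like $1/g$.

## 8 Discussion

### 8.1 Copies versus rotation

The first two terms of (1) form the leading error. By (2), their sum is at least $(c_A+c_B)\|a\|_2^2$ for every fold. A Haar rotation $U$ satisfies the standard bound $\mathbb E\|zU\|_\infty^2=O(\ln(2K)/K)\|z\|_2^2$. With our normalization of $B$, one shared rotation is therefore within $O(\ln 2K)$ of the row-local leading error.

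The lower bound in Corollary 6.3 also holds for the leading error (Lemma A.1). Folds alone thus need $\exp(\Omega(K/\ln K))$ copies to match the guarantee of one rotated copy.

### 8.2 Open problems

The two bounds in Theorem 4.1 differ by a factor $O(g)$. When both factors are quantized, we do not characterize the joint behavior of the first $g_0$ values of the curve. We also do not determine the leading constant of the two-sided price when $\ln g$ is of order $c_AK$ or larger. Computing $\mathcal E_g$ for a given product, and treating rectangular gauge domains, remain open.

## 9 Conclusion

The first few copies can each gain a power of $K$, because they separate folds of different coherence. The guaranteed improvement from many copies is only logarithmic in their number, and it requires no calibration data. Beyond logarithmically many copies, the merging law and the area law describe every possible tradeoff up to constant factors.

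## Appendix A: Proofs

Several constructions take $B=I_K$. Then $R_B=W_B$, and (1) becomes

$$
e_a(w)=\big(\alpha R_a(w)+c_BW_a(w)\big)\sum_kw_k,\qquad\alpha=c_A(1+Kc_B). \tag{5}
$$

**Lemma 3.1 (domination).** If $x\le\lambda w$, then $R_a(w)\le\lambda R_a(x)$ and $W_a(w)\le\lambda W_a(x)$. Substituting in (1) proves (a).

For (b), scale any fold $x$ so that $R_B(x)=1$. By (2), $x\le\mathbf 1$, $W_B(x)\ge1$, and $R_B(\mathbf 1)\le W_B(\mathbf 1)=K$. Apply (a) with $\lambda=1$ and $\sigma=K$.

For (c), $R_B$ is either absent from (1) or equal to $W_B$. Scale the $g'$ folds to have $W_B=1$ and split them into at most $g$ batches of size at most $\lceil g'/g\rceil$. Replace each batch by its sum and argue as in (a). ∎

**Theorem 4.1(a) (merging).** Put $F=W_B+Kc_BR_B$, so that $e_a=c_AR_aF+c_BW_aR_B$. Scale each given fold $x$ to have $R_B(x)=1$, and let $\bar\rho=K/t+Kc_B$.

We first group the folds into *items*. Each item has a vector $y$, a weight $\omega$, and a key $\rho$.

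- A fold with $F(x)<\bar\rho$ forms its own item, with $y=x$, $\omega=1$, and $\rho=F(x)$.
- The other folds are split into batches of size $t$, except for at most one smaller batch. A batch forms an item whose vector $y$ is its coordinatewise maximum, with $\omega=t$ and $\rho=\bar\rho$.

For a batch, $y\le\mathbf 1$ by (2), so $W_B(y)\le K$ and $R_B(y)\le t$. Hence every item satisfies

$$R_B(y)\le\omega,\qquad F(y)\le\omega\rho,$$

and each of its folds satisfies $x\le y$ and $F(x)\ge\rho$. The keys lie in $[1+Kc_B,\bar\rho]$, whose endpoints have ratio $\kappa$. The total weight is at most $g'+t\le2gt$.

Consider a set of items with total weight $\Omega$ and keys in $[\rho_-,\rho_+]$. Merge them into $w=\sum y/\sqrt\rho$. Then $R_B(w)\le\Omega/\sqrt{\rho_-}$ and $F(w)\le\Omega\sqrt{\rho_+}$. A fold $x$ in an item of key $\rho$ has $x\le\sqrt\rho\,w$. Comparing the two terms of $e_a$ separately gives

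$$
\frac{e_a(w)}{e_a(x)}\le\sqrt\rho\,\max\Big\{\frac{\Omega\sqrt{\rho_+}}{\rho},\frac{\Omega}{\sqrt{\rho_-}}\Big\}\le\Omega\sqrt{\rho_+/\rho_-}. \tag{6}
$$

Let $\lambda=4t\kappa^{1/(2g)}$. Sort the items by key, and cut them greedily into maximal runs on which the right side of (6) is at most $\lambda$. A single item always qualifies.

Suppose that there are more than $g$ runs, and let $\rho_j$ be the first key of run $j$. For $j\le g$, extend run $j$ by the next item and call the resulting weight $\Omega_j$. Maximality gives $\Omega_j\sqrt{\rho_{j+1}/\rho_j}>\lambda$. Each item is counted at most twice, so $\sum_{j\le g}\Omega_j\le4gt$. By the AM–GM inequality,

$$\lambda^g<\sqrt\kappa\,\prod_{j\le g}\Omega_j\le\sqrt\kappa\,(4t)^g=\lambda^g,$$

a contradiction. The running time is that of evaluating and sorting the keys. ∎

**Theorem 4.1(b) (lower bound for merging).** Let $c=c_A=c_B$ and set

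$$t_0=\Big\lfloor\frac{g'}{g+1}\Big\rfloor,\qquad s_0=\lceil Kc\rceil,\qquad D=\Big\lfloor\Big(\frac{K}{2t_0s_0}\Big)^{1/g}\Big\rfloor .$$

Then $t/8\le t_0\le t$ and $\kappa\le1+K/(t_0s_0)\le3(D+1)^g$. Thus $\kappa^{1/(2g)}\le\sqrt{3(D+1)}$.

If $D\le1$, take $B=I_K$ and let the rows of $A$ be $t$ distinct coordinate vectors. By (5), each row has $e_a^\star=\alpha+c$. By Cauchy–Schwarz, $p$ rows sharing a fold cost at least $p^2(\alpha+c)$. Hence $\mathcal E_g/\mathcal E_{g'}\ge t/g$, which suffices.

Now let $D\ge2$. For each *level* $j=0,\dots,g$, choose $t_0$ coordinate blocks of size $s_0D^j$, all disjoint. They fit because $2t_0s_0D^g\le K$. Each block $J$ supplies a row $|J|^{-1/2}\mathbf 1_J$ of $A$ and a column $\mathbf 1_J$ of $B$. The indicator of any unused coordinates is one further column of $B$.

Letting $w\to\mathbf 1_J$ shows that row $J$ has $e_a^\star\le2c+Kc^2/|J|\le3c$. There are $(g+1)t_0\le g'$ rows, so $\mathcal E_{g'}\le6cgt_0$.

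Consider a class of rows sharing a fold $w$, and let $\bar w_J$ be the mean of $w$ on $J$. Row $J$ has $R_a\ge1/(|J|\bar w_J)$ and $W_a\ge1/\bar w_J$. Also $W_B\ge\sum_{J'}|J'|\bar w_{J'}$ and $R_B\ge\sum_{J'}\bar w_{J'}$. Summing over ordered pairs in the class, its error is at least

$$
c\sum_{J,J'}\frac{\bar w_{J'}}{\bar w_J}\Big(1+\frac{|J'|}{|J|}\Big)\ge c\sum_{J,J'}\sqrt{\Big(1+\frac{|J'|}{|J|}\Big)\Big(1+\frac{|J|}{|J'|}\Big)} .
$$

The inequality pairs $(J,J')$ with $(J',J)$. Each ordered pair from different levels contributes at least $c\sqrt D$.

It remains to count these pairs. Suppose that $q$ of the $g$ classes have at most $t_0$ rows. In each larger class, mark one most frequent level. At least $q+1$ levels are never marked, and at most $qt_0$ of their rows lie in small classes. So at least $t_0$ of their rows lie in large classes. Each such row differs in level from at least half of its class, which gives at least $t_0^2/2$ ordered pairs. Therefore

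$$\frac{\mathcal E_g}{\mathcal E_{g'}}\ge\frac{t_0\sqrt D}{12g}\ge\frac{t\,\kappa^{1/(2g)}}{96\sqrt{4.5}\,g}\ge\frac{t\,\kappa^{1/(2g)}}{210\,g}.\qquad∎$$

**Theorem 5.1 (integrated covering).** Rescaling coordinates preserves domination. After the rescaling, $\mathbf 1\in P$, and first-order optimality gives $\sum_kx_k\le K$ for all $x\in P$. The returned vector is positive and lies in $P$.

*The cost of reserving capacity.* Fix the bids. For $z\in P$, let $V(z)$ be the largest revenue of an allocation $u$ with $u+z\in P$. This function is nonnegative, concave, and nonincreasing. Hence $H=V(0)-V$ is convex and nondecreasing, with $H(0)=0$ and $H\le V(0)$. The number of bids per coordinate, the size, and the price have means $1$, $2$, and $1$. Thus $\mathbb EV(0)\le2K$.

Fix $x\in P$. For $j\ge0$, define

$$x^j=(2^{-j}x-4\cdot\mathbf 1)_+,\qquad S_j=\operatorname{supp}x^j,\qquad z^j=\lceil x^j\rceil .$$

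For $j\ge1$,

$$
z^j+\mathbf 1_{S_j}\le x^j+2\cdot\mathbf 1_{S_j}\le\tfrac12x^{j-1}. \tag{7}
$$

In particular, $z^j$ is interior to $P\cap\mathbb R^{S_j}$ within $\mathbb R^{S_j}$. The restriction of $H$ therefore has a subgradient $\nu^j$ at $z^j$, and monotonicity gives $\nu^j\ge0$. By (7) and convexity,

$$
\|\nu^j\|_1\le H(z^j+\mathbf 1_{S_j})-H(z^j)\le\tfrac12H(x^{j-1})-H(x^j)=:\delta_j .
$$

These bounds telescope:

$$
\sum_{j\ge1}2^j\delta_j\le H(x^0)\le V(0). \tag{8}
$$

*Extra bids.* At each $k\in S_j$, add one bid of size $z_k^j$ and price $v_k>\nu_k^j$. An allocation that gives amounts $y\le z^j$ to the new bids earns at most

$$V(y)+\langle v,y\rangle\le V(z^j)+\langle v,z^j\rangle-\langle v-\nu^j,z^j-y\rangle .$$

The revenue $V(z^j)+\langle v,z^j\rangle$ is attainable, so every optimal allocation has $y=z^j$. Hence $u\ge z^j$, and

$$2^{-j}x\le4\cdot\mathbf 1+z^j\le4(\mathbf 1+u)=8w .$$

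*The probability of the extra bids.* With probability $2^{-|S_j|}$, every coordinate in $S_j$ has a bid. On this event, remove the first bid at each of these coordinates. Since the geometric law is memoryless, the remaining bids have the original distribution and are independent of the removed ones.

Define $H,\nu^j,\delta_j$ from the remaining bids. The removed bid at $k$ has size $z_k^j$ with probability at least $2/[3(z_k^j)^3]$. Its price exceeds $\nu^j_k$ with probability $e^{-\nu^j_k}$. Thus

$$\mu_P\{2^{j+3}w\ge x\}\ge\mathbb E e^{-\delta_j}\prod_{k\in S_j}\frac1{3(z^j_k)^3}.$$

On $S_j$, both $3$ and $z_k^j$ are at most $2^{-j}x_k$. Jensen's inequality gives

$$L_{P,x}(2^{j+3})\le\mathbb E\delta_j+4\sum_{k\in S_j}\ln(2^{-j}x_k).$$

*Summation.* For each coordinate with $x_k>0$,

$$\sum_{j\ge1:\,2^j<x_k/4}2^j\ln(2^{-j}x_k)\le2\int_0^{x_k/4}\ln(x_k/\tau)\,d\tau\le1.2\,x_k .$$

The function $L_{P,x}$ is nonincreasing. Taking expectations in (8), we obtain

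$$\int_{16}^\infty L_{P,x}(\lambda)\,d\lambda\le8\sum_{j\ge1}2^jL_{P,x}(2^{j+3})\le8(2K+4.8K)\le55K.\qquad∎$$

**A common estimate for Theorems 6.1(a) and 6.2.** Fix a row $a$ and a fold $x$ with $R_B(x)=1$. For one sampled fold $w$, put

$$L(\tau)=-\ln\Pr\{e_a(w)\le\tau\,e_a(x)\}.$$

Given $\lambda>1$ and $\varepsilon>0$, let $\rho_0=\min\{W_B(x),\max(1,K/\lambda)\}$. The event $\rho_0\le\rho\le(1+\varepsilon)\rho_0$ has probability $\varepsilon/[(1+\varepsilon)\rho_0]$. On this event, the output satisfies $R_B(w)\le R_B(x)$ and $W_B(w)\le(1+\varepsilon)W_B(x)$.

If $\rho_0=W_B(x)$, we use the branch $P_\rho$, which contains $x$. Otherwise we use the branch $P_K$, which also contains $x$. In that case $x_k/\lambda\le1/\lambda\le\rho/K$, so truncation preserves $\lambda w\ge x$. Lemma 3.1(a), bound (3), and Jensen's inequality over $\rho$ now give

$$
L((1+\varepsilon)\lambda)\le\ln\Big(4+\frac4\varepsilon\Big)+\ln_+\frac K\lambda+\min\Big\{K\ln\frac\lambda{\lambda-1},\ \bar L_\varepsilon(\lambda)\Big\}, \tag{9}
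$$

where

$$\bar L_\varepsilon(\lambda)=L_{P_K,x}(\lambda)+\mathbb E\big[L_{P_\rho,x}(\lambda)\,\big|\,W_B(x)\le\rho\le(1+\varepsilon)W_B(x)\big].$$

Theorem 5.1 gives $\int_{16}^\infty\bar L_\varepsilon\le110K$.

Let $\bar e_g$ be the contribution of row $a$ to $\bar{\mathcal E}_g$. Lemma 3.1(b) and independence give

$$
\frac{\bar e_{g+1}}{e_a(x)}\le1+\int_1^K\big(1-e^{-L(\tau)}\big)^g\,d\tau. \tag{10}
$$

**Theorem 6.1(a) (upper bound on the price).** Set $\ell=\ln g$, $\ell'=\ell-4\ln\ell$, $\varepsilon=1/\ell$, and $\lambda=(1-e^{-\ell'/K})^{-1}$. Then $K\ln\frac\lambda{\lambda-1}=\ell'$ and $K/\lambda\le\ell$. For large $g$, (9) yields

$$(g-1)e^{-L((1+\varepsilon)\lambda)}\ge\frac{g-1}{g}\cdot\frac{\ell^3}{4(1+\ell)}\ge\ell .$$

By (10), $\bar e_g/e_a(x)\le(1+1/\ell)\lambda+K/g$. Concavity of $1-e^{-s}$ gives $\lambda\le(\ell/\ell')\Phi$ and $K\le\ell\Phi$. Take the infimum over $x$ and sum over rows. ∎

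**Theorem 6.1(b) (lower bound on the price).** Keep $\ell=\ln g$. If $K\le\sqrt\ell$, then $\Phi=1+o(1)$ and the claim is immediate. Otherwise fix $\varepsilon\in(0,1/2)$ and define $\delta$ by $(1-\delta)^K=\varepsilon/g$. Then $1/\delta=(1-o(1))\Phi$ and $\delta K\to\infty$.

Let $X_1,\dots,X_K$ be independent. Each is zero with probability $1-\delta$ and is otherwise exponential of mean one. Direct integration gives, for every $y\in\mathbb R_+^K$,

$$
\mathbb E\big[e^{\|X\|_1/(1-\delta)}\mathbf 1\{X\le y\}\big]=(1-\delta)^Ke^{\delta\|y\|_1/(1-\delta)}. \tag{11}
$$

Let $\mathcal T$ be the event that $\big|\|X\|_1-\delta K\big|\le\varepsilon\delta K$ and $|\operatorname{supp}X|\le2\delta K$. Chebyshev's inequality gives $\Pr(\mathcal T)\to1$.

Take $B=I_K$. Draw a row by conditioning on $\mathcal T$ and setting $a_k^2=X_k/\|X\|_1$. Letting $w_k\to a_k^2$ in (5) gives $e_a^\star\le\alpha+2c_B\delta K$.

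Put $\lambda=(1-\varepsilon)/[(1+\varepsilon)\delta]$ and fix a fold with $\sum_kw_k=1$. If $R_a(w)\le\lambda$, then $X\le y:=(1-\varepsilon)Kw$. On $\mathcal T$ we have $\|X\|_1\ge\delta\|y\|_1$, so (11) implies

$$\Pr\{R_a(w)\le\lambda\}\le\frac{\varepsilon}{g\Pr(\mathcal T)}.$$

These events are lower orthants in the variables $a_k^2$. By the multivariate Glivenko–Cantelli theorem, for large $g$ some finite sample of rows has at most a fraction $2\varepsilon/g$ in every one of them. Let $A$ be this sample. Any $g$ folds leave a fraction $1-2\varepsilon$ of its rows with error at least $\alpha\lambda$. Hence

$$\frac{\mathcal E_g}{\mathcal E_\infty}\ge\frac{(1-2\varepsilon)\lambda}{1+2c_B\delta K/\alpha}.$$

The denominator equals one if $c_B=0$. Otherwise it is at most $1+2\delta/c_A$, which tends to one when $\ell=o(c_AK)$. Finally, let $\varepsilon\downarrow0$. ∎

**Theorem 6.2 (area law).** For $1<\tau\le32$, take $\lambda=1+\varepsilon=\sqrt\tau$ in (9). This gives

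$$L(\tau)\le\ln(4K)+(K+1)\ln\frac{\sqrt\tau}{\sqrt\tau-1}.$$

For $32\le\tau\le K$, take $\varepsilon=1$ and $\lambda=\tau/2$. This gives

$$L(\tau)\le\ln8+\ln(2K/\tau)+\bar L_1(\tau/2).$$

Both bounds integrate to $O(K)$, so $\int_1^KL\le C'K$ for a universal $C'$. Since $\sum_{g\ge1}(1-p)^g/g=-\ln p$, inequality (10) implies, for every $G$,

$$\sum_{g\le G}\frac{\bar e_{g+1}-e_a(x)}{g}\le C'K\,e_a(x).$$

Let $e_a(x)\downarrow e_a^\star$, and then let $G\to\infty$. Adding the term $\bar e_1-e_a^\star\le Ke_a^\star$ gives $\sum_g(\bar e_g-e_a^\star)/g\le(C'+1)Ke_a^\star$. Sum over rows. ∎

**Lemma A.1 (Sparse rows).** *Let $B=I_K$ and $s=\lceil\log_2 6g\rceil\le K$. There is a matrix $A$ with at most $4gK/s$ rows for which the fold $\mathbf 1$ has error $(K/s)\mathcal E_\infty$ and*

$$\mathcal E_g\ge\frac{K}{256s}\,\mathcal E_\infty .$$

*The same holds for the leading error.*

**Proof.** For a row $a=\mathbf 1_S$ with $|S|=s$, we have $R_a\ge W_a/s$. By (5) and Cauchy–Schwarz, $e_a^\star=(\alpha+c_Bs)s$ and

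$$
\frac{e_a(w)}{e_a^\star}\ge\frac1{s^2}\Big(\sum_kw_k\Big)\sum_{k\in S}\frac1{w_k},\qquad\frac{e_a(\mathbf 1)}{e_a^\star}=\frac Ks. \tag{12}
$$

The leading error is the same expression with $\alpha=c_A$.

Let $q=\lceil K/s\rceil$ and draw $2gq$ independent uniform $s$-subsets. Say that $U$ *captures* $S$ if $|S\cap U|\ge s/2$. A fixed $U$ with $|U|\le K/64$ captures a random $S$ with probability at most $2^s64^{-s/2}=4^{-s}$. The probability that some such $U$ captures $q$ of the sets is at most

$$2^K(2eg)^q4^{-sq}<2^{K-sq}\le1 .$$

Fix sets for which this does not happen, and use their indicators as rows.

For a fold with $\sum_kw_k=1$, the set $U=\{k:w_k\ge64/K\}$ has size at most $K/64$. By (12), every row that $U$ does not capture has ratio at least $K/(128s)$. Any $g$ folds capture fewer than half of the rows. ∎

**Corollary 6.3 (order of the price).** Monotonicity and Theorem 6.2 give $(\mathcal E_g-\mathcal E_\infty)\ln(g+1)\le CK\mathcal E_\infty$. For the lower bound, note that $s\le6\ln(g+1)$. Use Lemma A.1 if $s\le K$, together with $\mathcal E_g\ge\mathcal E_\infty$, which alone suffices if $s>K$. ∎

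**Theorem 7.1 (characterization).** For (a), Theorem 6.2 gives the second condition in (4). Let $g_0\le g<g'$ and $t=\lceil g'/g\rceil\le2g'/g$. If $t\le K$, then $\kappa^{1/(2g)}\le\sqrt2$, and Theorem 4.1 gives $g\mathcal E_g\le12g'\mathcal E_{g'}$. If $t>K$, Lemma 3.1(b) gives the same bound. Extending the curve by a constant below $g_0$ preserves this condition. Lemma 3.1(c) covers the two special cases.

For (b), we combine copies of the construction in Lemma A.1 at several scales.

*Discretization.* For each integer $i$ with $12Q\le2^i\le\phi(1)$, let $g_i$ be the largest $g$ with $\phi(g)\ge2^i$. It is finite by (4). Put $s_i=\lceil\log_26g_i\rceil\le6\sum_{g\le g_i}1/g$. Exchanging sums gives

$$
\sum_i2^is_i\le12\sum_g\frac{\phi(g)-1}{g}\le12QK. \tag{13}
$$

In particular, $s_i\le K$. Define

$$\psi(g)=\max\Big\{1,\ \max_i2^i\min(1,g_i/g)\Big\}.$$

The choice of $g_i$ gives $\psi\ge\phi/(24Q)$. Monotonicity and the first condition in (4) give $\psi\le Q\phi$.

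Scan the indices downward from the largest, which we retain. Retain a later index $i$ only if $2^ig_i$ is at least twice its value at the last retained index. Discarding the other indices changes $\psi$ by at most a factor of two. From now on we use only retained indices.

*Construction.* Let $A_i$ be the matrix of Lemma A.1 for $g_i$, scaled so that $\mathcal E_\infty(A_i)=\theta_i:=2^is_i/K$. The fold $\mathbf 1$ then has error $2^i$ on $A_i$. Lemmas A.1 and 3.1(c) give, for every $p\ge1$,

$$
\frac{2^i}{512}\min(1,g_i/p)\le\mathcal E_p(A_i)\le\theta_i+\frac{4\cdot2^ig_i}{p}. \tag{14}
$$

Stack the $A_i$ with one constant row, scaled to have $e_a^\star=1$. By (12), the fold $\mathbf 1$ is optimal for that row. Then (13) gives $1\le\mathcal E_\infty\le1+12Q$, and (14) gives $\mathcal E_g\ge\psi(g)/512$.

*Upper bound.* Fix $g$. Use the fold $\mathbf 1$ for the constant row and for all components with $g_i\ge g$. Their total error is at most $1+2\psi(g)$.

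List the other indices as $i_1<i_2<\cdots$. The retention rule gives $2^{i_l}g_{i_l}\le2^{1-l}g\,\psi(g)$. Give component $i_l$ its own $\lfloor g/(4l^2)\rfloor$ folds, or use $\mathbf 1$ if this number is zero. At most $g-1$ additional folds are used.

In either case, component $i_l$ costs at most $\theta_{i_l}+32l^22^{i_l}g_{i_l}/g$. The first case follows from (14), and the second from $g<4l^2$. Summing gives

$$\mathcal E_g\le1+12Q+\Big(2+32\sum_{l\ge1}l^22^{1-l}\Big)\psi(g).$$

Hence $\mathcal E_g/\mathcal E_\infty$ and $\phi(g)$ agree within factors depending only on $Q$. ∎
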